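# Exact DOS Tolerance of String-Stable Vehicle Platoons with a Hybrid Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies homogeneous vehicle platoons under Denial-of-Service (DOS) attacks that erase a bounded number of consecutive packets. The vehicles use the proportional-derivative controller with zero order hold of Merco, Ferrante, and Pisu, and delivered packets are not delayed. We replace their sufficient condition for an $\mathcal L_2$-gain slightly above one by a necessary and sufficient condition for a gain of at most one. The condition is a threshold on the time gap $h$, and linear matrix inequalities (LMI) compute it to any accuracy. For fixed stabilizing gains, the tolerable number of successive dropouts equals an explicit multiple of $h^2$, up to a remainder bounded independently of $h$. In contrast, Lyapunov functions of the additive form used in that work can certify only linear growth. On its benchmark, a closed-form bound raises the certified number of dropouts from 5 to 22 under the same performance requirements.

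## I. Introduction

### A. Background

Cooperative Adaptive Cruise Control (CACC) lets vehicles travel at short time gaps by transmitting each vehicle's control input to its follower [2]. Its central requirement is *string stability*: disturbances must not grow along the platoon [3]. A jammer can force a follower to rely on outdated data. The resilience of the platoon is therefore measured by the *maximum allowable number of successive packet dropouts* (MANSD) for which string stability persists.

### B. Related Work

The closest work is that of Merco, Ferrante, and Pisu [1], whose model, controller, and design problem we adopt. Their main result [1, Theorem 2] is a sufficient matrix inequality for a vehicle-to-vehicle $\mathcal L_2$-gain of at most $\theta$. Following Dolk et al. [4], it is applied with $\theta>1$, so the resulting bound grows with the platoon length. Its Lyapunov function is the sum of a function of the vehicle state and a function of the network error and a timer.

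Öncü et al. [5] treat constant sampling periods and delays in the frequency domain. Later works give sufficient conditions for DOS attacks in the spatial domain [6], random losses [7], and random delays [8]. The certificate in [8] allows gain one in expectation and is again of additive form. To our knowledge, neither an exact condition nor the growth rate of the MANSD is available for the problem in [1].

Several of our tools are known. The gain and passivity of the sample-and-hold error are due to Mirkin [9] and Fujioka [10]; see also [11]. The reduction of a sampling interval to finite matrices is the lifting technique [12]. Lyapunov matrices indexed by finite switching paths come from Lee, Dullerud, and Essick [13], [14], and we construct them from Willems' available storage [15]. The converse results in [13], [14] concern strict gain bounds. They do not directly decide string stability here, because the gain is never below one.

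### C. Contributions

Let $T_s$ be the transmission period, $\tau$ the powertrain time constant, and $k_p,k_d$ stabilizing gains. For the model of [1], we obtain the following results.

- String stability under up to $\Delta$ successive dropouts holds if and only if $h\ge h_*(\Delta)$, where $h_*^2$ is the supremum of a quadratic form that does not involve $h$ (Theorem 1). LMIs indexed by paths of length $N$ determine $h_*^2$ with error $O(1/N)$ (Theorem 2).
- For fixed $\tau,T_s,k_p,k_d$, the MANSD satisfies
$$\Delta_*=\frac{2(k_d-\tau k_p)}{(1+\tau k_d)\,T_s}\,h^2+O(1)$$
(Theorem 3). No Lyapunov function of the form in [1] can certify more than $\pi\theta h/(2T_s)$ dropouts, whatever the gains (Proposition 1).
- Under mild restrictions on the performance parameters, one of two explicit tunings solves the design problem of [1] up to an additive number of dropouts bounded independently of $h$ (Corollary 1).
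- A closed-form upper bound on $h_*$ (Theorem 4) improves every MANSD value in [1, Table I].

Sections II and III present the model and the problem. Section IV contains the results and proofs, Section V treats the benchmark, and Section VI concludes.

### D. Notation

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the norm and inner product of $\mathcal L_2$, and $|\cdot|$ is the Euclidean norm. A stable transfer function is identified with its convolution operator, and $\|G\|_\infty=\sup_{\Omega\in\mathbb R}|G(j\Omega)|$. We write $\mathrm{He}(A)=A+A^\top$.

## II. Modeling

### A. Platooning Dynamics

Vehicle $i$ obeys
$$\dot q_i=v_i,\qquad \dot v_i=a_i,\qquad \tau\dot a_i=-a_i+u_i,\tag{1}$$
with $\tau>0$. Its spacing error is $e_i=q_{i-1}-q_i-hv_i$ minus a constant, where $h>0$. The controller is
$$h\dot u_i=-u_i+\omega_i,\qquad \omega_i=k_pe_i+k_d\dot e_i+\hat u_{i-1},\tag{2}$$
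where $\hat u_{i-1}$ is the last received value of $u_{i-1}$.

### B. Communication Network and DOS Attacks

A packet is sent every $T_s>0$ seconds and is either delivered at once or lost. At most $\Delta\in\mathbb N_0$ consecutive packets are lost. Set
$$T=(\Delta+1)T_s,\qquad \Theta=\{1,\dots,\Delta+1\}.$$
A *pattern* is a sequence of reception times $0=t_0<t_1<\cdots$ whose gaps $\ell_k=t_k-t_{k-1}$ belong to $T_s\Theta$. We write $I_k=[t_{k-1},t_k)$.

## III. Problem Formulation

### A. Hybrid Modeling

Fix $i$, and let $e=e_i$, $x=(e,\dot e,\ddot e)$, $u=u_{i-1}$, and $z=u-\hat u_{i-1}$. From (1) and (2), the flow dynamics are
$$\dot x=A_ex+B_ez,\qquad \dot u=\dot z=\frac{\omega_{i-1}-u}{h},\qquad \dot\sigma=1,\tag{3}$$
where $\sigma\in[0,T]$ is a timer and
$$A_e=\begin{bmatrix}0&1&0\\0&0&1\\-k_p/\tau&-k_d/\tau&-1/\tau\end{bmatrix},\qquad B_e=\begin{bmatrix}0\\0\\1/\tau\end{bmatrix}.$$
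A jump may occur when $\sigma\in T_s\Theta$, and it resets $z$ and $\sigma$ to zero. The output is $\omega_i=k_pe+k_d\dot e+u-z$. This is the system $\mathcal H_i^\omega$ of [1], with $z=-\eta_{i-1}$.

### B. Stability Requirements

**Definition 1** ([1]). The platoon is *string stable* if there is $\kappa>0$ such that every solution satisfies
$$\|\omega_i\|\le\kappa|(x,u,z)(0)|+\|\omega_{i-1}\|.\tag{4}$$
It is *exponentially input-to-state stable* (eISS) if there are $\kappa,\lambda>0$ such that, at time $t$ and after $n$ jumps,
$$|(x,u,z)|\le\kappa e^{-\lambda(t+n)}|(x,u,z)(0)|+\kappa\operatorname{ess\,sup}|\omega_{i-1}|.$$

The MANSD $\Delta_*$ is the largest $\Delta$ for which both properties hold, with $\Delta_*=-1$ if there is none. Given $\lambda_M<0$ and $\zeta_m\in(0,1]$, we write $A_e\in\mathbb P$ if the largest real part of the eigenvalues of $A_e$ is $\lambda_M$ and its complex eigenvalues have damping ratio at least $\zeta_m$.

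**Problem 1.** Determine $\Delta_*$, and maximize it over the gains for which $A_e\in\mathbb P$.

## IV. Stability Analysis and Controller Design

### A. Necessary and Sufficient Conditions for Platooning Stability

By the Routh–Hurwitz criterion, $A_e$ is Hurwitz if and only if
$$k_p>0,\qquad k_d>\tau k_p.\tag{5}$$
Our approach takes $w=\dot u$ as the input and $y=\dot e+\tau\ddot e$ as the output. For a given pattern and zero initial state,
$$z(t)=\int_{t_{k-1}}^tw\quad(t\in I_k),\qquad y=Gz,\qquad G(s)=\frac{s(\tau s+1)}{D(s)},\tag{6}$$
where $D(s)=\tau s^3+s^2+k_ds+k_p$. Under (5), define
$$J(w)=\|\dot y\|^2+2\langle w,y\rangle,\qquad h_*^2(\Delta)=\sup_{\text{patterns}}\ \sup_{\|w\|=1}J(w).\tag{7}$$
The supremum is positive, as a short positive pulse shows, and we take $h_*>0$. It is nondecreasing in $\Delta$ and does not depend on $h$.

We will use the quantities
$$d_k=\int_{I_k}w,\qquad W_k=\int_{I_k}w^2,\qquad E=\sum_kd_k^2.$$
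On $I_k$, the function $z$ starts at zero and has derivative $w$. Wirtinger's inequality and integration give, as in [9], [10],
$$\|z\|^2\le\frac4{\pi^2}\sum_k\ell_k^2W_k,\qquad 2\langle w,z\rangle=E.\tag{8}$$
Thus $J$ is a bounded quadratic form, and
$$h_*^2\le\frac{4T^2}{\pi^2}\|sG\|_\infty^2+\frac{4T}{\pi}\|G\|_\infty.\tag{9}$$
Setting $w$ to zero after time $t$ in (7) also yields
$$\int_0^t\big(\dot y^2+2wy-h_*^2w^2\big)\le0\qquad\text{for all }t\ge0.\tag{10}$$

**Theorem 1.** *The platoon is eISS and string stable if and only if (5) holds and $h\ge h_*(\Delta)$.*

*Proof.* Solutions with $u=z=\omega_{i-1}=0$ satisfy $\dot x=A_ex$, so eISS requires (5). Conversely, assume (5). We have
$$|u(t)|\le e^{-t/h}|u(0)|+\operatorname{ess\,sup}|\omega_{i-1}|.$$
The held signal $u-z$ keeps its initial value for at most $T$ seconds, and afterwards equals a value of $u$ that is at most $T$ seconds old. Hence $z$ satisfies an exponential input-to-state bound, and so does $x$ because $A_e$ is Hurwitz. At most $1+t/T_s$ jumps occur by time $t$, so eISS follows.

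For fixed jump times the system is linear. By eISS, the free response is bounded by the first term of (4), uniformly in the jump times. A forced response with $\sigma(0)>0$ is a time shift of one with $\sigma(0)=0$ whose input vanishes initially. Therefore (4) is equivalent to $\|\omega_i\|\le\|\omega_{i-1}\|$ for zero initial state and all patterns.

From (3), $\dot y=z-k_pe-k_d\dot e$. Hence $\omega_i=u-\dot y$ and $\omega_{i-1}=u+hw$, which gives
$$\omega_i^2-\omega_{i-1}^2=\dot y^2+2wy-h^2w^2-\frac{d}{dt}\big(2uy+hu^2\big).$$
The signals $u$ and $y$ do not jump. If $\omega_{i-1}\in\mathcal L_2$, they and their derivatives belong to $\mathcal L_2$, so they vanish at infinity. Integration yields
$$\|\omega_i\|^2-\|\omega_{i-1}\|^2=J(w)-h^2\|w\|^2.\tag{11}$$

*Sufficiency:* If $h\ge h_*$, the right side of (11) is nonpositive.

*Necessity:* Every compactly supported $w\in\mathcal L_2$ with zero integral is generated by the input $\omega_{i-1}=\int_0^tw+hw\in\mathcal L_2$. Such $w$ are dense in $\mathcal L_2(0,\infty)$, and $J$ is continuous. String stability and (11) therefore imply $J(w)\le h^2\|w\|^2$ for all $w$ and all patterns. ∎

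**Remark 1.** For slowly varying $u$, the right side of (11) is negligible compared with $\|\omega_{i-1}\|^2$. The original gain inequality thus never has a strict margin. The inequality $J(w)\le h^2\|w\|^2$ has one whenever $h>h_*$, and this makes the next result possible.

Let $\chi=(x,z)$. Between receptions, $\dot\chi=\mathbf A\chi+\mathbf bw$, $y=\mathbf c_1\chi$, and $\dot y=\mathbf c_2\chi$, where
$$\mathbf A=\begin{bmatrix}A_e&B_e\\0&0\end{bmatrix},\quad \mathbf b=[0\ \ 0\ \ 0\ \ 1]^\top,\quad \mathbf c_1=[0\ \ 1\ \ \tau\ \ 0],\quad \mathbf c_2=[-k_p\ \ {-k_d}\ \ 0\ \ 1].$$
With $K=\mathbf b^\top X+\mathbf c_1$, consider
$$\begin{aligned}
\dot X&=\mathrm{He}(X\mathbf A)+\mathbf c_2^\top\mathbf c_2+h^{-2}K^\top K,&X(0)&=0,\\
\dot F&=F(\mathbf A+h^{-2}\mathbf bK),&F(0)&=[I_3\ \ 0],\\
\dot Z&=h^{-2}F\mathbf b\mathbf b^\top F^\top,&Z(0)&=0.
\end{aligned}\tag{12}$$
For $n\in\Theta$, let $Q_n$ and $A_n$ be the leading $3\times3$ blocks of $X(nT_s)$ and $F(nT_s)$, and let $B_n=Z(nT_s)^{1/2}$.

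For $N\in\mathbb N_0$, the *level-$N$ conditions* ask for $3\times3$ symmetric matrices $P_\alpha\ge0$, $\alpha\in\Theta^N$, such that
$$\begin{bmatrix}A_n&B_n\end{bmatrix}^\top P_{\alpha'}\begin{bmatrix}A_n&B_n\end{bmatrix}+\begin{bmatrix}Q_n-P_\alpha&0\\0&-I\end{bmatrix}\le0\tag{13}$$
for all $(n_0,\dots,n_N)\in\Theta^{N+1}$. Here $n=n_0$, $\alpha=(n_0,\dots,n_{N-1})$, and $\alpha'=(n_1,\dots,n_N)$. Level zero consists of $\Delta+1$ inequalities in a single matrix.

**Theorem 2.** *Let (5) hold and fix $\Delta$.*

1. *If (12) has a solution on $[0,T]$ and (13) is feasible at some level, then $h\ge h_*$.*
2. *There is $C_1>0$, independent of $h$ and $N$, such that (12) has a solution on $[0,T]$ and level $N$ is feasible whenever $h^2\ge h_*^2+C_1/(N+1)$.*

*Proof.* For a flow of length $\ell\le T$ starting at $\chi_0$, put
$$q^h_\ell(\chi_0,w)=\int_0^\ell(\dot y^2+2wy-h^2w^2).$$
Suppose (12) is solvable on $[0,\ell]$, and set $v(t)=hw(t)-h^{-1}K(\ell-t)\chi(t)$. For fixed $\chi_0$, the map $w\mapsto v$ is a bijection of $\mathcal L_2(0,\ell)$. Differentiating $\chi^\top X(\ell-t)\chi$ and $F(\ell-t)\chi$ gives
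$$q^h_\ell=\chi_0^\top X(\ell)\chi_0-\|v\|^2,\qquad x(\ell)=F(\ell)\chi_0+\mathcal Bv,\tag{14}$$
where $\mathcal Bv=h^{-1}\int_0^\ell F(\ell-t)\mathbf bv(t)\,dt$. Since $\mathcal B\mathcal B^*=Z(\ell)$, the maps $\mathcal B$ and $Z(\ell)^{1/2}$ send balls of equal radius onto the same set. Consequently, (13) is equivalent to
$$q^h_{nT_s}((x,0),w)+x_+^\top P_{\alpha'}x_+\le x^\top P_\alpha x\quad\text{for all }x,w,\tag{15}$$
where $x_+=x(nT_s)$.

*Item 1:* Given a pattern, assign to each reception the word $\alpha$ formed by the next $N$ gaps, in units of $T_s$. Summing (15) from zero initial state gives $J(w)\le h^2\|w\|^2$.

*Item 2:* Let $h>h_*$. By (10), $q_\ell^h(0,w)\le-(h^2-h_*^2)\|w\|^2$. Thus $\sup_wq^h_\ell(\chi_0,w)$ lies between zero and a constant times $|\chi_0|^2$, uniformly in $\ell\le T$. By (14), this supremum equals $\chi_0^\top X(\ell)\chi_0$ as long as $X$ exists. Hence $X$ cannot escape, and (12) is solvable on $[0,T]$.

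For a finite word $\beta$, let $U_\beta(x)$ be the supremum over $w$ of $\int(\dot y^2+2wy-h_*^2w^2)$, taken over the gaps listed in $\beta$ and starting from $(x,0)$. Set $U_\emptyset=0$. The choice $w=0$ shows that $U_\beta\ge0$.

The pair $(\mathbf A,\mathbf b)$ is controllable, so an input linear in $x$ steers $0$ to $(x,0)$ in time $T_s$. Placing this gap before $\beta$ and using (10) gives
$$U_\beta(x)\le c_0|x|^2$$
with $c_0>0$ independent of $\beta$. If $h_*$ is replaced by a larger number, the functional is strongly concave in $w$, so its maximum is a quadratic form in $x$. These forms increase to $U_\beta$, which is therefore a quadratic form too.

By the definition of the supremum, for $0\le k\le N$,
$$q^{h_*}_{n_0T_s}((x,0),w)+U_{(n_1,\dots,n_k)}(x_+)\le U_{(n_0,\dots,n_k)}(x).$$
Let $V_\alpha$ be the average of $U_\beta$ over the $N+1$ prefixes of $\alpha$, including the empty one. Averaging over $k$ gives
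$$q^{h_*}_{n_0T_s}((x,0),w)+V_{\alpha'}(x_+)\le V_\alpha(x)+\frac{c_0|x|^2}{N+1}.\tag{16}$$
Let $Y>0$ solve $\mathrm{He}(YA_e)=-I$. All gaps lie in $[T_s,T]$, so Young's inequality provides $c_1,c_2>0$ such that
$$x_+^\top Yx_+-x^\top Yx\le-c_1|x|^2+c_2\|w\|^2.$$
Multiply this by $c_0/(c_1(N+1))$ and add it to (16). The result implies (15) for $h^2\ge h_*^2+C_1/(N+1)$, with $C_1=c_0c_2/c_1$. ∎

### B. Growth of the MANSD with the Time Gap

We first identify a limit of the earlier method. The next result covers every Lyapunov function allowed by [1, Assumption 1], quadratic or not.

**Proposition 1.** *Let $\theta>0$, and let $V_1(x,u)$ and $V_2(z,\sigma)$ be nonnegative $C^1$ functions that vanish at the origin. Suppose that the derivative of $V_1+V_2$ along (3) is at most $\theta^2\omega_{i-1}^2-\omega_i^2$ for all inputs and all states with $\sigma\in[0,T]$. Then $T\le\pi\theta h/2$.*

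*Proof.* At $(x,u)=0$ we have $\nabla V_1=0$, $\omega_i=-z$, and $\omega_{i-1}=hw$. Hence
$$\partial_\sigma V_2+w\,\partial_zV_2\le\theta^2h^2w^2-z^2$$
for all $z,w$ and $\sigma\in[0,T]$. Substitute $z=\sin(\pi\sigma/2T)$ and $w=dz/d\sigma$, and integrate:
$$0\le V_2(1,T)\le\frac T2\Big(\frac{\pi^2\theta^2h^2}{4T^2}-1\Big).\qquad∎$$

The true tolerance is of a higher order in $h$. Define
$$R=\frac{1+\tau k_d}{2(k_d-\tau k_p)}.$$

**Theorem 3.** *Let (5) hold. There is $C$, depending only on $\tau,k_p,k_d$, such that for all $T_s$ and $\Delta$,*
$$|h_*^2(\Delta)-RT|\le C.\tag{17}$$
*Consequently, for every $h>0$,*
$$\frac{h^2-C}{RT_s}-2<\Delta_*\le\frac{h^2+C}{RT_s}-1.\tag{18}$$
*The constant $C$ can be chosen uniformly on compact sets of gains satisfying (5).*

*Proof.* Let $g$ and $\gamma$ be the impulse and step responses of $G$, and let $r(t)=\int_0^\infty g(s)g(s+|t|)\,ds$. Since $G(0)=0$, there are $M,\lambda>0$ such that $|r(t)|,|\gamma(t)|\le Me^{-\lambda|t|}$. They can be chosen uniformly on compact sets of stabilizing gains.

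*Step 1: The leading term.* Direct expansion shows that
$$L_0(s)=\frac{\tau s^2+2R(k_ds+k_p)}{D(s)}\quad\text{satisfies}\quad\Re\big(j\Omega L_0(j\Omega)\big)=\Omega^2|G(j\Omega)|^2.\tag{19}$$
Thus $(2R-L_0)/s$ is stable and strictly proper, has real part $|G|^2$ on the imaginary axis, and has an impulse response starting at $2R$. Fourier inversion at $t=0$ gives $r(0)=R$.

Fix a pattern and a compactly supported $w$ with $\|w\|=1$. As a distribution, $\dot z=w-\sum_kd_k\delta_{t_k}$. Moreover, $\dot y=g*\dot z$ and $y=\gamma*\dot z$. Therefore
$$J=\langle w,(r+2\gamma)*w\rangle-2\sum_kd_k\int(r+\gamma)(t-t_k)w(t)\,dt+\sum_{k,n}d_kd_nr(t_k-t_n).$$
Put $S_k(f)=\int e^{-\lambda|t-t_k|}|f(t)|\,dt$, and note that $\sum_{n>k}|d_n|e^{-\lambda(t_n-t_k)}\le S_k(w)$. It follows that
$$|J-RE|\le\frac{4M}\lambda+6M\sum_k|d_k|S_k(w).\tag{20}$$

*Step 2: The remainder.* Call $k$ *long* if $\ell_k>T/2$, and *short* otherwise. Let $w_1=d_k/\ell_k$ on each long $I_k$ and $w_1=0$ elsewhere. Set $w_2=w-w_1$ and $\delta=\|w_2\|$. These two components are orthogonal, and $\sum_{\rm short}d_k^2/\ell_k\le\delta^2$. Hence
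$$E\le T(1-\delta^2)+T\delta^2/2=T-T\delta^2/2.\tag{21}$$

By Cauchy–Schwarz, $S_k(f)^2\le\frac2\lambda\int e^{-\lambda|t-t_k|}f(t)^2\,dt$. Since $|t-t_k|\ge|t-s|-T$ for $s\in I_k$, we also have $\sum_k\ell_ke^{-\lambda|t-t_k|}\le2T+2/\lambda$. Thus
$$\sum_k\ell_kS_k(f)^2\le\frac4{\lambda^2}(1+\lambda T)\|f\|^2.\tag{22}$$
The points $t_k$ with $k$ long are more than $T/2$ apart. For fixed $n$, the corresponding translates $I_n-t_k$ therefore cover each point at most twice. This gives
$$\sum_{k\ \rm long}\ell_kS_k(w_1)^2\le T\cdot\frac2\lambda\cdot\frac4\lambda\sum_{n\ \rm long}\frac{d_n^2}{\ell_n^2}\le\frac{16}{\lambda^2}.\tag{23}$$

Now use $S_k(w)\le S_k(w_1)+S_k(w_2)$ and Cauchy–Schwarz in $k$. Apply (23) to the long terms containing $w_1$. Apply (22) to the short terms containing $w_1$ and to all terms containing $w_2$. We obtain
$$\sum_k|d_k|S_k(w)\le\frac4\lambda\big(1+\delta\sqrt{1+\lambda T}\big).\tag{24}$$

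*Step 3: The two bounds.* From (20), (21), (24), and $\delta\le1$,
$$J\le RT+\frac{52M}\lambda+\frac{24M}{\sqrt\lambda}\,\delta\sqrt T-\frac R2\delta^2T\le RT+C,\qquad C=\frac{52M}\lambda+\frac{288M^2}{\lambda R}.$$
For the converse, take $\ell_1=T$, with $w=T^{-1/2}$ on $I_1$ and $w=0$ elsewhere. Then $E=T$ and $\delta=0$, so (20) and (24) give $J\ge RT-28M/\lambda$. This proves (17), and (18) follows from Theorem 1. ∎

### C. A Closed-Form Certificate

The constant $C$ above is too large to be useful at small time gaps. The following bound serves that range.

Choose a real rational, stable, strictly proper $L$ and constants $c\in\mathbb R$, $\rho\ge0$ such that, for all $\Omega$,
$$\Re\big(j\Omega L(j\Omega)\big)\ge\Omega^2|G(j\Omega)|^2,\qquad|2G(j\Omega)-L(j\Omega)+2c|\le\rho.\tag{25}$$
By (19), such a choice always exists. Let $l$ be the impulse response of $L$. Let $\bar l\ge|l|$ be positive, nonincreasing, and integrable, with finite first moment. Define
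$$\psi(t)=\int_t^\infty l,\qquad\Psi(t)=\int_t^\infty\bar l,\qquad\Psi_1=\int_0^\infty\Psi.$$

**Theorem 4.** *Let (5) and (25) hold. Let $\varepsilon>0$ satisfy*
$$\varepsilon+c\ge L(0)-\frac1\ell\int_0^\ell\psi\qquad\text{for all }\ell\in(0,T],\tag{26}$$
*and put $\varepsilon'=\varepsilon+\rho/\pi$. Then*
$$h_*^2\le\Big(\varepsilon+\frac{2\rho}\pi\Big)T+\frac{\|\psi\|^2}{4\varepsilon}+\frac{\Psi(0)\Psi_1}{4\varepsilon'}+\varepsilon'T\frac{\Psi(T)}{\Psi(0)}.\tag{27}$$

*Proof.* Fix a pattern and a compactly supported $w$. Let $\xi=Lz$ and $m_k=d_k^2/\ell_k\le W_k$. Parseval's identity, (25), and integration by parts on each $I_k$ give
$$\|\dot y\|^2\le\langle z,\dot\xi\rangle=\sum_kd_k\xi(t_k)-\langle w,\xi\rangle.$$
By (8),
$$\|w\|\|z\|\le\frac2\pi\Big(T\|w\|^2\sum_k\ell_kW_k\Big)^{1/2}\le\frac1\pi\sum_k(T+\ell_k)W_k.$$
The second condition in (25) and the identity in (8) then yield
$$J\le\sum_k\Big[d_k\xi(t_k)-cd_k^2+\frac\rho\pi(T+\ell_k)W_k\Big].\tag{28}$$

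Split $\xi(t_k)=f_k+p_k$, where
$$f_k=\int_{I_k}\big(L(0)-\psi(t_k-t)\big)w(t)\,dt,\qquad p_k=\int_0^{t_{k-1}}l(t_k-t)z(t)\,dt.$$
On $I_k$, the function $w-d_k/\ell_k$ has squared norm $W_k-m_k$. Using (26), Young's inequality, and $d_k^2\le TW_k$, we get
$$\begin{aligned}
d_kf_k-cd_k^2&\le\varepsilon d_k^2+|d_k|\,\|\psi\|\sqrt{W_k-m_k}\\
&\le\varepsilon\ell_km_k+\varepsilon T(W_k-m_k)+\frac{\|\psi\|^2}{4\varepsilon}W_k.
\end{aligned}\tag{29}$$

Next, Cauchy–Schwarz gives $p_k^2\le\Psi(\ell_k)\int_0^{t_{k-1}}\bar l(t_k-t)z^2\,dt$. Young's inequality therefore gives
$$d_kp_k\le\varepsilon'T\frac{\Psi(\ell_k)}{\Psi(0)}m_k+\frac{\Psi(0)}{4\varepsilon'T}\,\ell_k\int_0^{t_{k-1}}\bar l(t_k-t)z^2\,dt.$$
Since $\Psi$ is convex, $\Psi(\ell_k)\le(1-\ell_k/T)\Psi(0)+\Psi(T)$. For $t\in I_n$, we have $z(t)^2\le TW_n$, and monotonicity of $\bar l$ implies $\sum_{k>n}\ell_k\bar l(t_k-t)\le\Psi(t_n-t)$. Summation yields
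$$\sum_kd_kp_k\le\varepsilon'\sum_k(T-\ell_k)m_k+\Big(\varepsilon'T\frac{\Psi(T)}{\Psi(0)}+\frac{\Psi(0)\Psi_1}{4\varepsilon'}\Big)\|w\|^2.\tag{30}$$

Insert (29) and (30) into (28). For each $k$, the terms that contain neither $\psi$ nor $\Psi$ add up to
$$\varepsilon TW_k+\frac\rho\pi\big[(T-\ell_k)m_k+(T+\ell_k)W_k\big]\le\Big(\varepsilon+\frac{2\rho}\pi\Big)TW_k.$$
This proves (27). ∎

**Remark 2.** The upper bounds on $J$ in Theorems 3 and 4 use only $\ell_k\le T$. They therefore also hold for transmissions that are not confined to multiples of $T_s$.

### D. Controller Tuning

For $0<a<1/\tau$ and $m>0$, the factorization $D(s)=\tau(s+a)\big(s^2+(1/\tau-a)s+m\big)$ corresponds to
$$k_p=\tau am,\qquad k_d=\tau m+a(1-\tau a),\qquad2R=\frac{1+\tau a}{\tau m+a}+\frac\tau{1-\tau a}.\tag{31}$$

**Corollary 1.** *Let $-1/(3\tau)<\lambda_M<0$ and $0<\zeta_m<1$. Consider the two tunings (31) with*
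$$a\in\{|\lambda_M|,\ 1/\tau-2|\lambda_M|\},\qquad m=\frac{(1/\tau-a)^2}{4\zeta_m^2}.$$
*Both satisfy $A_e\in\mathbb P$. For the one with smaller $R$, the difference between the optimum of Problem 1 and its $\Delta_*$ is bounded independently of $h$.*

*Proof.* If $A_e\in\mathbb P$, either a real eigenvalue or a complex pair has real part $\lambda_M$. Hence $D$ has the above factorization with one of the two stated values of $a$. The damping requirement gives $m\le(1/\tau-a)^2/(4\zeta_m^2)$. Both endpoints are admissible because $3\tau|\lambda_M|<1$.

By (31), $R$ decreases with $m$, so the selected tuning minimizes $R$ over all admissible gains. These gains lie in a compact set on which (5) holds, and they satisfy $R>\tau/2$. With a common constant $C$, (18) shows that the difference is less than $1+4C/(\tau T_s)$. ∎

## V. Numerical Results

We use the data of [1]: $\tau=0.1$, $T_s=0.05$, $\lambda_M=-0.367$, and $\zeta_m=0.7$. Let $a=0.367$ and $p=(10-a)/2=4.8165$. Take $m=2p^2$ in (31), so that
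$$(k_p,k_d)\approx(1.703,\ 4.993).$$
The eigenvalues of $A_e$ are $-a$ and $-p\pm jp$, hence $A_e\in\mathbb P$.

To apply Theorem 4, set $b=50/p^2$ and
$$L(s)=\frac{s+p(1+b)}{s^2+2ps+2p^2},\qquad c=0.046,\qquad\rho=0.237.$$

*Frequency conditions.* With $\nu=\Omega^2$,
$$|G(j\Omega)|^2=\frac{\nu}{\nu+a^2}\cdot\frac{\nu+100}{\nu^2+m^2},\qquad\Re\big(j\Omega L(j\Omega)\big)=\frac{\nu(\nu+100)}{\nu^2+m^2}.$$
Thus the first condition in (25) holds. For the second, expansion gives
$$(\nu+a^2)(\nu^2+m^2)\big(\rho^2-|2G-L+2c|^2\big)\ge0.047\nu^3-2.02\nu^2+23.9\nu+0.19.$$
The right side is positive for $\nu\ge0$, since $2.02^2<4(0.047)(23.9)$.

*Time-domain constants.* We have $l(t)=e^{-pt}(\cos pt+b\sin pt)$ and
$$L(0)=\frac{1+b}{2p}<0.3276,\qquad\|\psi\|^2=\frac{3b^2+2b+1}{16p^3}<0.0108.$$
Moreover,
$$\int_0^\ell\psi=\frac{b-e^{-p\ell}(b\cos p\ell-\sin p\ell)}{2p^2}.$$
This function is increasing and concave up to $\ell\approx0.399$. Its smallest subsequent value exceeds $0.0462$ and occurs at $\ell\approx1.051$. It is therefore at least $0.046\min\{1,2\ell\}$. For $T\ge0.5$, condition (26) then holds with
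$$\varepsilon=0.2816-0.046/T.$$

To construct $\bar l$, write $l(t)=l_0\varphi(pt-v_0)$, where
$$\varphi(v)=e^{-v}(\cos v+\sin v),\qquad v_0=\arctan\frac{b-1}{b+1}\approx0.3510,\qquad l_0\approx1.1828.$$
Take $\bar l(t)=l_0\bar\varphi(pt-v_0)$ with
$$\bar\varphi(v)=\begin{cases}1,&v\le0,\\ \varphi(v),&0\le v\le2.1,\\ \min\{\varphi(2.1),\sqrt2e^{-v}\},&v\ge2.1.\end{cases}$$
This is a nonincreasing majorant of $|l|$, because $\varphi(2.1)>e^{-\pi}$. Elementary integration gives
$$0.372<\Psi(0)<0.373,\qquad\Psi_1<0.0795,\qquad\Psi(T)/\Psi(0)\le1.33e^{-pT}.$$

*Resulting bounds.* For $T\ge0.5$, Theorem 4 yields
$$h_*^2\le(\varepsilon+0.151)T+\frac{0.0027}\varepsilon+\frac{0.0075}{\varepsilon+0.075}+1.33(\varepsilon+0.076)Te^{-4.8T}.\tag{32}$$
For $T=0.3$, we use (9) with $\|sG\|_\infty^2\le1.69$ and $\|G\|_\infty\le0.222$. In each column of Table I, the bound in the last row is at most $h^2$. Theorem 1 then gives eISS and string stability with gain one.

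**Table I.** Certified numbers of successive dropouts under the same requirement $A_e\in\mathbb P$.

| $h$ [s] | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 1.0 | 1.1 |
|---|---|---|---|---|---|---|---|---|
| $\Delta$ in [1], with its tunings and $\theta>1$ | 1 | 2 | 4 | 5 | 6 | 7 | 8 | 9 |
| Limit from Proposition 1, $\theta\le1.01$ | 11 | 14 | 18 | 21 | 24 | 27 | 30 | 33 |
| **$\Delta$ proved here, $\theta=1$** | **5** | **10** | **15** | **22** | **29** | **37** | **45** | **55** |
| Upper bound on $h_*^2(\Delta)$ | 0.147 | 0.248 | 0.345 | 0.489 | 0.638 | 0.8092 | 0.982 | 1.198 |

At $h=0.7$, the certified interval between receptions increases from $0.3$ s to $1.15$ s. For every listed $h\ge0.7$, the new value exceeds what any tuning and any Lyapunov function in [1, Assumption 1] could certify with $\theta\le1.01$. Our entries are lower bounds on $\Delta_*$, obtained from (9) and (32) alone. We have not solved the LMIs (13) numerically.

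## VI. Conclusion

For the homogeneous, delay-free platoon of [1], string stability under bounded DOS attacks is decided by a critical time gap, which a convergent family of LMIs computes. For fixed stabilizing gains, the MANSD grows quadratically in the time gap, with an explicit coefficient and a bounded remainder. Additive Lyapunov certificates of the form in [1] therefore lose an unbounded factor as $h$ grows.

The number of inequalities in (13) grows exponentially with the level, and we do not know whether a fixed level is exact. Transmission delays and heterogeneous vehicles are left for future work.
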